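\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hD}{\widehat{\Delta}}

\title{When Is the Neyman Allocation Minimax Optimal\\ in Two-Armed Location-Shift Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether adaptive sampling can reduce the minimax simple regret of two-armed fixed-budget best-arm identification when the variances and the noise distribution are known. For location-shift models with log-concave noise, we prove that the Neyman allocation is asymptotically minimax optimal \emph{if and only if} the model is locally asymptotically normal. In every other such model, no algorithm with asymptotically deterministic allocation proportions is optimal, and two stages suffice to improve the leading term of the regret. We then solve one of these models exactly. Under uniform noise of unit width, it is optimal to sample the arm with the \emph{smaller} observed range. This rule minimizes the worst-case probability of misidentification for every gap $d$ and every budget $T\ge4$, and the minimum is $\frac23(1-d)_+^T-\frac16(1-2d)_+^T$. Asymptotically, the best fixed allocation needs $31\%$ more observations to match its simple regret.
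\end{abstract}

\section{Introduction}
In fixed-budget best-arm identification (BAI), an experimenter divides $T$ observations among treatment arms and then recommends one arm. With two arms, the standard design is the Neyman allocation, whose sample sizes are proportional to the standard deviations. In the existing minimax theory, adaptivity serves only to learn these standard deviations.

\citet{Adusumilli2022} proves the minimax optimality of this design under local asymptotic normality (LAN). \citet{Kato2024} studies location-shift models and argues that the optimality does not require LAN. The models in that paper, however, are assumed to be smooth, with finite Fisher information. This leaves a question: for which location-shift models is the Neyman allocation minimax optimal, and can LAN actually be dropped?

We give two results. The first answers the question for all log-concave noise densities, with no assumption of smoothness or symmetry: LAN is necessary as well as sufficient. The second is an exact finite-sample solution for uniform noise, which shows what replaces the Neyman allocation and how much is gained.

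The rest of this section states the problem, the results, and the related work. Section~\ref{sec:neyman} defines the algorithms to be compared. Section~\ref{sec:lower} classifies the models and gives the lower bound under LAN. Section~\ref{sec:upper} proves the upper bounds and the characterization. Section~\ref{sec:unif} treats uniform noise.

\subsection{Problem setting}
Let $f$ be a log-concave density on $\R$ with mean zero and variance one. An observation of arm $a\in\{1,2\}$ has the form
\[
Y(a)=\mu_a+\sigma_a\varepsilon,\qquad \varepsilon\sim f,
\]
with independent noise across observations. The density $f$ and the scales $\sigma_1,\sigma_2>0$ are known, and $\mu=(\mu_1,\mu_2)\in\R^2$ is unknown. An algorithm $\pi$ with budget $T$ may randomize and has two phases.
\begin{description}
\item[(1) Allocation phase:] In each round $t=1,\dots,T$, it chooses an arm $A_t$ using the past data and observes that arm.
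\item[(2) Recommendation phase:] It outputs an arm $\widehat a_T$.
\end{description}
With $\Delta=\mu_1-\mu_2$, the simple regret, its worst case, and the minimax value are
\[
\Reg_\mu(\pi)=|\Delta|\,\PP_\mu\bigl(\mu_{\widehat a_T}<\max(\mu_1,\mu_2)\bigr),\qquad
R(\pi)=\sup_{\mu\in\R^2}\Reg_\mu(\pi),\qquad R_T^*=\inf_\pi R(\pi).
\]
A sequence $(\pi_T)$ is \emph{asymptotically minimax} if $R(\pi_T)/R_T^*\to1$.

\paragraph{Notation.} Let $N_T(a)$ be the number of observations of arm $a$. Let $R(n_1,n_2)$ be the infimum of the worst-case regret over all recommendation rules when the sample sizes are fixed at $n_1,n_2$. We write $\Rightarrow$ for convergence in distribution, $\Phi$ for the standard normal distribution function, and $\kappa=\max_{z>0}z\Phi(-z)\approx0.170$.

\subsection{Content of the paper}
Theorem~\ref{thm:main} shows that three statements are equivalent:
\begin{itemize}
\item the location family of $f$ is LAN;
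\item the Neyman allocation with the Pitman estimator is asymptotically minimax;
\item some algorithm with asymptotically deterministic allocation proportions is asymptotically minimax.
\end{itemize}
LAN holds when the Fisher information is finite. It also holds, at a nonstandard rate, for the triangular density. It fails for uniform noise and for gamma and Weibull noise with shape in $[1,2)$, including exponential noise. See \citet{IH1981} for these examples.

The necessity of LAN rests on a classification (Theorem~\ref{thm:structure}). Without LAN, one of two things happens along a sequence of budgets. In the first case, a sample has a nonvanishing chance of locating its mean far more precisely than usual. The experimenter can recognize such a sample and move the remaining budget to the other arm. In the second case, the experiment is asymptotically a shifted exponential one. New data can then move an estimate in only one direction, so near the end only one arm is worth sampling.

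For uniform noise of unit width, Theorem~\ref{thm:unif} gives an exactly optimal algorithm. Corollary~\ref{cor:unif} deduces that $TR_T^*$ tends to about $0.2238$, whereas the constant of the best fixed allocation is about $0.2935$.

\subsection{Related work}
For two Gaussian arms with known variances, \citet{Kaufmann2016} show that the Neyman allocation has the optimal error exponent. \citet{Adusumilli2022,Adusumilli2025} proves its minimax optimality for regret in the diffusion limit and in regular models. The constant is $\kappa$, as in the nonadaptive theory of \citet{HP2009}. The sufficiency half of our characterization adapts Adusumilli's argument and uses the same least favorable prior. Our new results are the converse and the exact solution.

\citet{Kato2024} states the minimax constant as $e^{-1/2}$. For Gaussian noise, the worst-case regret of the Neyman allocation is $\kappa(\sigma_1+\sigma_2)/\sqrt T$ up to rounding, so $e^{-1/2}$ is valid there only as an upper bound. We take our question from that paper but do not use its theorems.

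Other results also favor fixed designs for two arms. \citet{Wang2024} show that uniform sampling cannot be dominated in error exponent for two Bernoulli arms. The adaptive designs of \citet{Imbens2025} dominate uniform sampling when there are at least three Gaussian arms.

Conditioning on the precision of the observed sample goes back to \citet{Fisher1934} and \citet{Pitman1939}. \citet{Lane2020,Lane2021} uses this idea to allocate observations for estimation, and that work is the closest to our first mechanism. It concerns regular models, where the improvement is of second order. For nonregular models, \citet{Lin2019} study fixed designs. \citet{Wald1950} uses the sample range to decide when to stop estimating a single uniform location, and \citet{Cowan2015} study cumulative regret for uniform arms. We are not aware of an earlier converse to the LAN theory, or of an exact solution of the uniform selection problem.

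\section{The Neyman allocation}\label{sec:neyman}
This section defines the benchmark algorithm and the larger class to which our negative result applies.

\subsection{Static algorithms in the allocation phase}
The Neyman allocation takes $\lfloor w_a^*T\rfloor$ observations of arm $a$, where $w_a^*=\sigma_a/(\sigma_1+\sigma_2)$. Here and below, any leftover observations are discarded.

\begin{definition}[Asymptotically static algorithms]
A sequence $(\pi_T)$ is asymptotically static if there are constants $w_T\in[0,1]$ such that $\sup_\mu\PP_\mu(|N_T(1)/T-w_T|>\delta)\to0$ for every $\delta>0$.
\end{definition}
The recommendation rule is unrestricted. The class contains all fixed allocations, as well as plug-in Neyman allocations based on consistent, shift-invariant variance estimates.

\subsection{The Pitman estimator in the recommendation phase}
For independent $\varepsilon_i\sim f$, define
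\[
\ell_h(y)=\log\frac{f(y-h)}{f(y)},\qquad \Lambda_n(h)=\sum_{i=1}^n\ell_h(\varepsilon_i),\qquad
b(h)=-\log\int\sqrt{f(y)f(y-h)}\,dy .
\]
The process $\Lambda_n$ is concave, takes values in $[-\infty,\infty)$, and satisfies $\E e^{\Lambda_n(h)/2}=e^{-nb(h)}$. The function $b$ is even and vanishes only at zero. It is convex because marginals of log-concave functions are log-concave \citep{Prekopa1973}. Define the rate $r_n\downarrow0$ by
\[
nb(r_n)=1/8 .
\]
If the Fisher information $I$ is finite, then $r_n\sim(nI)^{-1/2}$. Convexity and the triangle inequality for the Hellinger distance $\sqrt{1-e^{-b}}$ give
\begin{equation}\label{eq:b}
nb(ur_n)\le \frac u8\ \ (0\le u\le1),\qquad nb(ur_n)\ge\frac u8\ \ (u\ge1),\qquad nb(ur_n)\asymp1\ \ (u>0\text{ fixed},\ n\to\infty).
\end{equation}
Hence $r_T\le r_n\le(T/n)r_T$ for $n\le T$, and $r_n/r_T\to\infty$ if $n=o(T)$. The total variation distance between $n$-samples whose locations differ by $h$ satisfies
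\begin{equation}\label{eq:tv}
\TV_n(h)\le\sqrt{1-e^{-2nb(h)}}\le\sqrt{|h|/r_n},\qquad \TV_n(h)\le\tfrac12\ \text{ if }|h|\le r_n .
\end{equation}

Given $X_i=\theta+\varepsilon_i$ for $i\le n$, the Pitman estimator $\widehat\theta_n$ is the mean of the normalized likelihood. The residuals $X_i-\widehat\theta_n$ have a law free of $\theta$, and they determine the log-concave density
\[
q_n(x)\propto\prod_{i=1}^nf(X_i-\widehat\theta_n-x).
\]
Conditionally on the residuals, $\theta-\widehat\theta_n$ has density $q_n$ \citep{Fisher1934,Pitman1939}. The variance $v_n$ of $q_n$ is therefore an observable conditional mean squared error.

\begin{lemma}\label{lem:pitman}
If $\Lambda_n(h)\le-1$ and $\Lambda_n(-h)\le-1$, then $v_n\le4h^2$. Moreover, $\E(\widehat\theta_n-\theta)^2=\E v_n\le Cr_n^2$ for an absolute constant $C$.
\end{lemma}
\begin{proof}
Take $h>0$, $g=e^{\Lambda_n}$ and $\beta=-\Lambda_n(h)\ge1$. If $\beta<\infty$, concavity gives $g(x)\ge e^{-\beta x/h}$ on $[0,h]$ and the reverse inequality on $[h,\infty)$. Thus
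\[
\int_h^\infty x^2g\le h^2\,\frac{1+2/\beta+2/\beta^2}{e^\beta-1}\int_0^hg\le3h^2\int_0^hg .
\]
If $\beta=\infty$, the left side is zero. Arguing likewise on the negative half-line yields $\int x^2g\le4h^2\int g$, which proves the first claim. By Markov's inequality and \eqref{eq:b}, it follows that $\PP(v_n>4u^2r_n^2)\le2e^{1/2-u/8}$ for $u\ge1$. Integration gives the second claim.
\end{proof}

We estimate $\mu_a$ by applying the Pitman estimator to the observations $Y(a)/\sigma_a$ and multiplying by $\sigma_a$. The algorithm $\pi_T^{\mathrm{NA}}$ uses the Neyman allocation and recommends the arm with the larger estimate.

Following the sign of an estimator $\hD$ gives regret at most $(\E_\mu(\hD-\Delta)^2)^{1/2}$, by Markov's inequality. Hence $R_T^*=O(r_T)$. Conversely, \eqref{eq:tv} applied to $\mu=(\pm\sigma_1r_T/2,0)$ gives worst-case regret at least $\sigma_1r_T/8$, even with $T$ observations of each arm. Therefore
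\begin{equation}\label{eq:rate}
R_T^*\asymp r_T .
\end{equation}

\subsection{Reduction to fixed allocations}
Since $\Delta$ is unbounded, a small change in error probabilities can cause a large change in regret. The following lemma removes this difficulty. Its two procedures may belong to different experiments indexed by $\mu$.

\begin{lemma}\label{lem:guard}
Suppose that, for every $\mu$, the recommendation probabilities of $\pi$ and $\pi'$ differ by at most $\tau$, and the data of $\pi'$ provide an estimator with $\E_\mu(\hD-\Delta)^2\le V$. Then the recommendation of $\pi'$ can be modified so that its regret is at most $\Reg_\mu(\pi)+4\sqrt{V\tau}$ for every $\mu$.
\end{lemma}
\begin{proof}
Follow the sign of $\hD$ if $|\hD|>K/2$, and follow $\pi'$ otherwise. If $|\Delta|>K$, Chebyshev's inequality bounds the regret by $4V/K$. If $|\Delta|\le K$, the modification adds at most $V|\Delta|/(|\Delta|+K/2)^2\le V/(2K)$ to $\Reg_\mu(\pi')\le\Reg_\mu(\pi)+K\tau$. Take $K=2\sqrt{V/\tau}$.
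\end{proof}

\begin{lemma}\label{lem:static}
Let $(\pi_T)$ be asymptotically static, with $R(\pi_T)=O(r_T)$ along a sequence of budgets. There are $w_1,w_2>0$ with $w_1+w_2=1$ such that, along a subsequence,
\[
R(\lfloor w_1T\rfloor,\lfloor w_2T\rfloor)\le R(\pi_T)+o(r_T).
\]
\end{lemma}
\begin{proof}
Pass to a subsequence on which the allocation proportions have limits $w_1,w_2$, and put $n_a=\lfloor w_aT\rfloor$. There is $1\le m=o(T)$ such that $N_T(a)\le n_a+m$ for both arms with probability tending to one, uniformly in $\mu$. If $w_1=0$, then \eqref{eq:tv} at $\mu=(\pm\sigma_1r_m/2,0)$ gives $R(\pi_T)\ge(1/8-o(1))\sigma_1r_m$. This is impossible because $r_m/r_T\to\infty$. So $w_1>0$, and likewise $w_2>0$.

Now take $n_a$ observations of arm $a$, and append $m$ artificial ones generated at the Pitman estimate of $\mu_a$. By \eqref{eq:tv}, applied conditionally on the real data, and Lemma~\ref{lem:pitman}, these samples are within total variation $O(\sqrt{r_T/r_m})=o(1)$ of real samples of sizes $n_a+m$. Run $\pi_T$ on them, recommending arbitrarily if they run out, and apply Lemma~\ref{lem:guard}.
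\end{proof}

\section{Statistical models and lower bounds}\label{sec:lower}

\subsection{Location-shift models with and without LAN}
\begin{definition}[LAN]
The model is LAN if there are random variables $Z_T\Rightarrow\mathcal N(0,1)$ such that $\Lambda_T(ur_T)=uZ_T-u^2/2+o_P(1)$ for every $u\in\R$.
\end{definition}
The choice of $r_T$ is no restriction. If the expansion holds at another rate $r_T'$, uniform integrability of $e^{\Lambda_T/2}$ gives $Tb(ur_T')\to u^2/8$, so $r_T'\sim r_T$.

\begin{theorem}[Models without LAN]\label{thm:structure}
If the model is not LAN, there is an unbounded set $\mathcal T$ of budgets along which one of the following holds.
\begin{enumerate}
\item[(A)] Whenever $n/T\to s\in(0,1]$ and $\eta>0$, we have $\liminf\PP(v_n\le\eta^2r_T^2)>0$.
\item[(B)] After possibly reflecting $f$, there are $\rho_T\ge r_T$ with the following property. Whenever $n/T\to s\in(0,1]$, the sample $X_1,\dots,X_n$ is asymptotically equivalent to the single observation $\theta+\rho_T\mathcal E/s$, where $\mathcal E$ is standard exponential. That is, each can be simulated from the other with total variation error $o(1)$, uniformly in $\theta\in\R$.
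\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:structure}.

\subsection{Minimax lower bound under LAN}
\begin{theorem}[Lower bound]\label{thm:lower}
If the model is LAN, then $\liminf_T R_T^*/r_T\ge\kappa(\sigma_1+\sigma_2)$.
\end{theorem}
\begin{proof}
Fix $z>0$, and put $h=zr_T$ and $\mu^\pm=\pm h(\sigma_1,-\sigma_2)$. For any algorithm, the log-likelihood ratios of $\mu^\pm$ against $\mu=0$ are, under $\mu=0$,
\[
\Lambda^\pm=\sum_{t\le T}\ell_{\pm s_th}(\varepsilon_t),
\]
where $s_t=1$ if $A_t=1$ and $s_t=-1$ otherwise. The signs $s_t$ are predictable.

By LAN and the normal convergence criterion for triangular arrays, $T\PP(|\ell_{\pm h}(\varepsilon)|>c)\to0$ for every $c>0$. By the same criterion, the truncated variables $\bar\ell_\pm=\ell_{\pm h}(\varepsilon)\mathbf 1\{|\ell_{\pm h}(\varepsilon)|\le1\}$ satisfy
\[
T\E\bar\ell_\pm\to-z^2/2,\qquad T\E\bar\ell_\pm^2\to z^2,\qquad T\E\bar\ell_+\bar\ell_-\to-z^2 .
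\]
These limits are unchanged when the two signs are exchanged. The martingale central limit theorem therefore gives $(\Lambda^+,\Lambda^-)\Rightarrow(zZ-z^2/2,-zZ-z^2/2)$, with $Z$ standard normal, for every sequence of algorithms. The two error probabilities sum to at least $\E_0\min(e^{\Lambda^+},e^{\Lambda^-})$, whose lower limit is at least $2\Phi(-z)$. Both gaps equal $z(\sigma_1+\sigma_2)r_T$, and maximizing over $z$ finishes the proof.
\end{proof}

\subsection{Proof of the classification}\label{sec:structure}
Besides the limit theory of triangular arrays \citep[Chapter VII]{JS2003}, we use two published facts.
\begin{itemize}
\item A real L\'evy process that is bounded below at some positive time is the sum of a linear drift and a driftless subordinator \citep[Section 24]{Sato1999}.
\item If log-concave densities converge weakly to a density, they converge in total variation \citep[Proposition 2]{CS2010}.
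\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
In the definition of LAN one can take $Z_T=\Lambda_T(r_T)+1/2$. We may therefore start from a sequence of budgets that has no subsequence along which LAN holds.

\emph{Step 1: L\'evy limits.} Fix a rational $u>0$ and put $h=ur_T$. We have
\[
\E(e^{\ell_{\pm h}(\varepsilon)/2}-1)=e^{-b(h)}-1,\qquad \E(e^{\ell_{\pm h}(\varepsilon)/2}-1)^2\le2b(h).
\]
By \eqref{eq:b}, the truncated means of $\ell_{\pm h}(\varepsilon)$ and the quantities $\E\min(\ell_{\pm h}(\varepsilon)^2,1)$ are $O(1/T)$. Also, $T\PP(\ell_{\pm h}(\varepsilon)>K)=O(e^{-K})$ for $K\ge1$. A diagonal argument gives a subsequence along which, for every rational $u>0$,
\begin{equation}\label{eq:levy}
\bigl(\Lambda_n(h),\Lambda_n(-h)\bigr)\Rightarrow L_s=(L_s^+,L_s^-)\qquad\text{whenever } n/T\to s\in[0,\infty).
\end{equation}
Convergence is in $[-\infty,\infty)^2$. The process $L$ depends on $u$. It is the sum of an ordinary L\'evy process and an independent compound Poisson process whose jumps have a coordinate equal to $-\infty$. Its L\'evy measure $\nu_u$ is the limit, away from the origin, of $T$ times the law of $(\ell_h(\varepsilon),\ell_{-h}(\varepsilon))$. By concavity, $\nu_u$ and the law of $L_s$ are both carried by $\{z_1+z_2\le0\}$.

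\emph{Step 2: every $\nu_u$ gives positive mass to $\{z_1+z_2<0\}$.} For continuous $g$ with compact support in $\R$, a change of variables gives
\begin{equation}\label{eq:shift}
\E\bigl[g(\Lambda_n(h))e^{\Lambda_n(h)}\bigr]=\E\,g(-\Lambda_n(-h)).
\end{equation}
Take $n=1$ and $g$ vanishing near zero, multiply by $T$, and pass to the limit. We get $\int g(z_1)e^{z_1}d\nu_u=\int g(-z_2)\,d\nu_u$. Suppose that some $\nu_u$ is carried by $\{z_1+z_2=0\}$. Then $\int g(z_1)(e^{z_1}-1)\,d\nu_u=0$ for all such $g$, so $\nu_u=0$. This means that
\begin{equation}\label{eq:lind}
T\PP(|\ell_{\pm h}(\varepsilon)|>c)\to0\qquad\text{for every }c>0 .
\end{equation}

Property \eqref{eq:lind} passes from $h$ to $2h$. Indeed, $\ell_{2h}(y)=\ell_h(y)+\ell_h(y-h)$ when $\ell_h(y)$ is finite, and for every Borel set $B$,
\[
\PP(\varepsilon-h\in B)\le\PP(\ell_h(\varepsilon)<-1)+e\,\PP(\varepsilon\in B).
\]
The same holds with $-h$. The property also passes to smaller shifts, since concavity gives $|\ell_t|\le\max(|\ell_h|,|\ell_{-h}|)$ for $|t|\le h$. So it holds at every multiple of $r_T$.

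Along a further subsequence, $(\Lambda_T(vr_T))_{v\in\mathbb Q}$ therefore converges to a real Gaussian process $G$ with concave paths and $G(0)=0$. The height of $G$ above a chord at a given point is a nonnegative Gaussian variable, hence a constant. Thus $G(v)=vZ+\E G(v)$ for a centered normal $Z$. Passing to the limit in \eqref{eq:shift} with $n=T$, and then letting $g\uparrow1$, gives $\E e^{G(v)}=1$. Hence $\E G(v)=-v^2\mathrm{Var}(Z)/2$. Finally, $\E e^{G(1)/2}=e^{-1/8}$ gives $\mathrm{Var}(Z)=1$. This is the LAN expansion at rational points, and concavity extends it to all real points. That contradicts our choice of sequence.

\emph{Step 3: alternative (A).} Suppose that for all rational $u>0$ and all $s>0$, neither $L_s^+$ nor $L_s^-$ is bounded below by a real constant. Fix $u$ and $s$. By Step 2, the support of $\nu_u$ contains a point $z$ with $z_1+z_2<0$. Say $z_1\le z_2$; the other case is symmetric. The support of $L_s$ is stable under adding $z$, because one more jump near $z$ has positive probability.

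Take $(x,y)$ in this support with $y$ very negative. We claim that $(x,y)+kz\in[-\infty,-1)^2$ for some integer $k\ge1$. This is immediate if $y$ or $z_1$ equals $-\infty$. Otherwise let $k=\lceil(|y|+2)/|z_1|\rceil$. Since $x\le|y|$, the first coordinate is at most $-2$. The second is at most
\[
-|y|+(|y|+2+|z_1|)\,(z_2)_+/|z_1|,
\]
which is below $-1$ for large $|y|$, because $(z_2)_+<|z_1|$. So $L_s$ lies in the open set $[-\infty,-1)^2$ with positive probability. By \eqref{eq:levy} and Lemma~\ref{lem:pitman}, $\liminf\PP(v_n\le4u^2r_T^2)>0$. Since $u$ can be arbitrarily small, (A) holds.

\emph{Step 4: alternative (B).} In the remaining case, after a reflection if necessary, $L_s^-$ is bounded below for some $u$ and $s$. Then $L^-$ has no jumps to $-\infty$, and $L_s^-=-\lambda s+S_s$ for a driftless subordinator $S$. We have $\lambda>0$, since $\E e^{L_1^-/2}<1$ by \eqref{eq:b}. Moreover, $S_s/s\to0$ in probability as $s\downarrow0$, because the Laplace exponent of $S$ is sublinear at infinity.

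We now pass to smaller budgets $T'=\lfloor\delta T/\lambda\rfloor$, keeping $h=ur_T$. By \eqref{eq:levy}, we can let $\delta=\delta_T\to0$ so slowly that $T'\to\infty$ and, uniformly in $n\le T'$,
\begin{equation}\label{eq:slope}
-\Lambda_n(-h)/\delta=n/T'+o_P(1),\qquad \PP\bigl(-\Lambda_n(-h)/\delta>2\bigr)=o(\delta).
\end{equation}
For the second statement, note that the probability tends to zero for each fixed $\delta$, since $-L_s^-\le\lambda s\le\delta$ when $s\le\delta/\lambda$. Pass to a subsequence on which $T'$ is strictly increasing, and put $\rho=h/\delta$.

Let $n/T'\to s\in(0,1]$. Given the residuals, $\xi=(\theta-\widehat\theta_n)/\rho$ has density $q(x)=\rho q_n(\rho x)$, with distribution function $Q$. On $\{q>0\}$, the function
\[
D(x)=\delta^{-1}\log\frac{q(x)}{q(x-\delta)}\in(-\infty,\infty]
\]
is nonincreasing, and $D(\xi)=-\Lambda_n(-h)/\delta$. By \eqref{eq:slope} and Markov's inequality, there are constants $\eta\to0$ such that, with probability tending to one,
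\[
\int_{|D-s|>\eta}q\le\eta,\qquad\int_{D>2}q\le\eta\delta .
\]
Let $x_0=\sup\{x:q(x)>0,\ D(x)\ge0\}$, which is finite. On the event above, $Q(x_0)\ge1-\eta$ for small $\eta$. Since $0\le(1-e^{-\delta D})/\delta\le\min(D,1/\delta)$ when $D\ge0$, we also have, uniformly in $x\le x_0$,
\[
Q(x)-Q(x-\delta)=\int_{-\infty}^xq\,(1-e^{-\delta D})=\delta\bigl(sQ(x)+o(1)\bigr).
\]
Iteration gives $Q(x_0-j\delta)=(1-s\delta)^j+o(1)$ uniformly in $j\ge0$. So the conditional law of $x_0-\xi$ converges weakly, in probability, to that of $\mathcal E/s$. By log-concavity it converges in total variation.

The statistic $M=\widehat\theta_n+\rho x_0$ equals $\theta+\rho(x_0-\xi)$. Hence the joint law of $M$ and the residuals is within $o(1)$ of the law of $\theta+\rho\mathcal E/s$ and independent residuals, uniformly in $\theta$. The pair determines the sample, and the law of the residuals is known. This proves the equivalence in both directions. It also gives $\TV_{T'}(\rho)\to1-e^{-1}>1/2$, so $\rho\ge r_{T'}$ eventually by \eqref{eq:tv}. Thus (B) holds along the budgets $T'$.
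\end{proof}

\section{Upper bounds and minimax optimality}\label{sec:upper}
We give one upper bound for models with LAN and one for models without it.

\begin{theorem}[Upper bound under LAN]\label{thm:upper}
If the model is LAN, then $R(\pi_T^{\mathrm{NA}})/r_T\to\kappa(\sigma_1+\sigma_2)$.
\end{theorem}

\begin{theorem}[Improvement without LAN]\label{thm:improve}
Suppose that (A) or (B) holds along $\mathcal T$. Let $w_1,w_2>0$ sum to one, and put $n_a=\lfloor w_aT\rfloor$. There is $c>0$ such that, for all large $T\in\mathcal T$, some two-stage algorithm has worst-case regret at most $R(n_1,n_2)-cr_T$.
\end{theorem}

Together with Section~\ref{sec:lower}, these bounds give the main result.

\begin{theorem}[Characterization of minimax optimality]\label{thm:main}
For every log-concave $f$ and all $\sigma_1,\sigma_2>0$, the following are equivalent:
\begin{enumerate}
\item[(i)] the model is LAN;
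\item[(ii)] $(\pi_T^{\mathrm{NA}})$ is asymptotically minimax;
\item[(iii)] some asymptotically static sequence is asymptotically minimax.
\end{enumerate}
In particular, without LAN every asymptotically static sequence satisfies $\limsup_TR(\pi_T)/R_T^*>1$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:lower} and \ref{thm:upper} show that (i) implies (ii), and (ii) clearly implies (iii). Suppose that $(\pi_T)$ satisfies (iii) and that (i) fails. Take $\mathcal T$ from Theorem~\ref{thm:structure}. Lemma~\ref{lem:static} and Theorem~\ref{thm:improve} give $R_T^*\le R(\pi_T)-cr_T+o(r_T)$ along a subsequence of $\mathcal T$. By \eqref{eq:rate}, this contradicts $R(\pi_T)/R_T^*\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have
\[
\frac{\widehat\theta_n-\theta}{r_n}=\frac{\int ue^{\Lambda_n(ur_n)}du}{\int e^{\Lambda_n(ur_n)}du}.
\]
By Skorokhod's representation, we may assume that $\Lambda_n(ur_n)\to uZ-u^2/2$ almost surely at all rational $u$. Concavity then gives locally uniform convergence and an eventual exponential envelope for the integrands. So the ratio converges to $Z\sim\mathcal N(0,1)$.

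Since $Tb(ur_T)\to u^2/8$, we have $r_{\lfloor w_a^*T\rfloor}/r_T\to(w_a^*)^{-1/2}$. The difference $\hD$ of the two estimates therefore satisfies $(\hD-\Delta)/r_T\Rightarrow\mathcal N(0,(\sigma_1+\sigma_2)^2)$, and the law of the left side is free of $\mu$. Uniform convergence of distribution functions handles $|\Delta|\le Kr_T$. For larger gaps, Lemma~\ref{lem:pitman} and Chebyshev's inequality bound the regret by $O(r_T/K)$. Let $K\to\infty$.
\end{proof}

The next two proofs use the Hunt--Stein theorem \citep[Theorem 8.5.1]{LR2005}. For a fixed design, it allows any recommendation rule to be replaced by one that is invariant under a common shift of all observations, without increasing the worst-case regret.

\begin{proof}[Proof of Theorem~\ref{thm:improve} under (A)]
Measure means, estimates and regrets in units of $r_T$. Choose an invariant rule $\phi$ for the sample sizes $(n_1,n_2)$, with worst-case regret $R\le R(n_1,n_2)/r_T+o(1)$. By \eqref{eq:rate}, $R\ge c_0$ for a constant $c_0>0$.

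\emph{Step 1: an auxiliary rule.} The difference $\hD$ of the Pitman estimates has mean squared error at most a constant $V$. Put
\[
K=\max(c_0,8V/c_0),\qquad J^+=[c_0/2,K],\qquad J^-=[-K,-c_0/2].
\]
Consider the rule that recommends arm 1 unless $\hD<-K/2$. By the Chebyshev bounds in the proof of Lemma~\ref{lem:guard}, its regret is at most $c_0/2$ outside $J^-$. On $J^-$ its regret is at most $K$. Call this rule $\pi_{J^-}$, and define $\pi_{J^+}$ symmetrically.

\emph{Step 2: the fixed design errs even when arm 1 is well located.} Let $m=\lfloor n_1/2\rfloor$ and $\eta\in(0,1)$. Let $A$ be the event that the first $m$ observations of arm 1 satisfy $\sigma_1^2v_m\le\eta^2r_T^2$. Its probability $p$ is free of $\mu$. By invariance, the conditional regret of $\phi$ given $A$ is a function $R_A(\Delta)$.

For $\Delta\in J^+$ and $\Delta'\in J^-$, compare $\mu=(0,-\Delta)$ with $\mu=(0,-\Delta')$. The conditional laws of the data differ only in arm 2, so \eqref{eq:tv} and \eqref{eq:b} give
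\[
R_A(\Delta)+R_A(\Delta')\ge\frac{c_0}4\exp\{-2Tb(2Kr_T/\sigma_2)\}\ge2c_1
\]
for large $T$. Here $c_1\in(0,c_0]$ does not depend on $\eta$ or $T$. Hence $R_A\ge c_1$ throughout at least one of $J^+$ and $J^-$. Call that interval $J$.

\emph{Step 3: reallocation.} First observe arm 1 $m$ times. If $A$ fails, complete the fixed design and use $\phi$. If $A$ occurs, generate the remaining $n_1-m$ observations of arm 1 artificially at its current estimate, and take $n_2+m$ real observations of arm 2. Let $B$ be the event that the last $m$ of these satisfy $\sigma_2^2v_m\le\gamma^2r_T^2$, where
\[
\gamma=c_0c_1/(32K),
\]
and let $p'=\PP(B)$. If $B$ occurs, compare the Pitman estimates from the two blocks of size $m$. Otherwise discard the last block and use $\phi$.

If the artificial observations were real, the conditional regret given $A$ would be at most $(1-p')R_A(\Delta)+p'(\eta+\gamma)$. Conditionally on $A$, the substitution has total variation error at most $\sqrt{\eta/\sigma_1}$, by \eqref{eq:tv}. The difference of the two block estimates has conditional mean squared error bounded uniformly in $\eta$. Applying Lemma~\ref{lem:guard} conditionally on $A$, we obtain conditional regret at most
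\[
(1-p')R_A(\Delta)+p'\gamma+C\eta^{1/4},
\]
with $C$ independent of $\eta$ and $T$.

By (A), $p'$ is bounded away from zero. Fix $\eta$ so that $C\eta^{1/4}\le p'\gamma$ for large $T$. By (A) again, $pp'$ is then bounded away from zero. The unconditional regret of this algorithm is at most $R-pp'(R_A(\Delta)-2\gamma)$.

\emph{Step 4: spreading the gain over all gaps.} Run $\pi_J$ with probability $\alpha=pp'c_1/(4K)\le1/4$, and the algorithm of Step 3 otherwise. The regret is at most
\[
\begin{cases}
R-\frac34pp'c_1+2pp'\gamma+\alpha K&\text{if }\Delta\in J,\\[2pt]
R-\alpha c_0/2+2pp'\gamma&\text{if }\Delta\notin J.
\end{cases}
\]
Both expressions are at most $R-2pp'\gamma$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:improve} under (B)]
Negating all outcomes and reversing the recommendation preserves regret, so the reflection in (B) is harmless. Measure means and regrets in units of $\rho_T$. Consider the experiment that observes $M_a=\mu_a+e_a$, where $e_1,e_2$ are independent exponential variables with rates $w_a/\sigma_a$. Let $R_\infty\in(0,\infty)$ be its minimax regret. By (B) and Lemma~\ref{lem:guard} with $\hD=M_1-M_2$,
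\begin{equation}\label{eq:Rinf}
R_\infty\le\liminf R(n_1,n_2)/\rho_T .
\end{equation}

By the Hunt--Stein theorem, it suffices in this experiment to use rules based on $M_1-M_2$. This statistic has a log-concave location density, hence a monotone likelihood ratio. Any such rule is therefore dominated by a threshold rule, which recommends arm 1 when $M_1-M_2>t$ \citep[Theorem 3.4.1]{LR2005}. The worst-case regret of the threshold rule is lower semicontinuous in $t$ and diverges as $|t|\to\infty$. So some finite $t$ attains $R_\infty$.

Split each arm's budget into fractions $1-\delta$ and $\delta$, where $\delta\le1/2$. Then $e_a=\min(e_a',e_a'')$ for independent exponential variables with rates $(1-\delta)w_a/\sigma_a$ and $\delta w_a/\sigma_a$. In the first stage, observe $M_a'=\mu_a+e_a'$ for both arms. If $M_1'-M_2'>t$, observe only the second block of arm 1. Otherwise observe only the second block of arm 2. Apply the threshold to the observed minima.

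This recommendation agrees with the full-data recommendation if the skipped block would not lower its arm's minimum. It also agrees if the observed second block does not lower its arm's minimum, because the skipped block can only reinforce the first-stage decision. A disagreement thus requires $e_a''<e_a'$ for both arms. It also requires $|\Delta-t|\le e_1'+e_2'$. The additional regret is therefore at most
\[
\E\Bigl[(|t|+e_1'+e_2')\,\frac{\delta w_1e_1'}{\sigma_1}\,\frac{\delta w_2e_2'}{\sigma_2}\Bigr]\le C\delta^2,
\]
uniformly in $\mu$.

The procedure uses at most the fraction $\beta=1-\delta\min(w_1,w_2)$ of the budget. Enlarging all blocks by the factor $1/\beta$ multiplies all errors by $\beta$. With threshold $\beta t$, the worst-case regret is then at most $\beta(R_\infty+C\delta^2)$, which is below $R_\infty$ for a small fixed $\delta$.

By (B), each of the four exponential observations can be simulated from a real block of the corresponding size. Apply Lemma~\ref{lem:guard} with the first-stage Pitman estimates, whose mean squared errors are bounded because $r_T\le\rho_T$. The resulting algorithm has worst-case regret at most $\beta(R_\infty+C\delta^2)+o(1)$. Comparing with \eqref{eq:Rinf} and using $\rho_T\ge r_T$ proves the claim.
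\end{proof}

\section{Exact solution for uniform distributions}\label{sec:unif}
Let the noise be uniform and $\sigma_1=\sigma_2$. We choose units so that $Y(a)$ is uniform on $[\mu_a-\frac12,\mu_a+\frac12]$.

The \emph{smaller-range algorithm} $\pi^{\mathrm{SR}}$ observes each arm once. It then always samples the arm whose observations have the smaller range, breaking ties in favor of a fixed arm. It recommends the arm with the larger midrange. Plug-in Neyman allocation favors the arm that looks more dispersed, whereas this algorithm favors the arm that looks less dispersed.

\begin{theorem}[Exact optimality at every gap]\label{thm:unif}
For every $T\ge4$ and $d>0$,
\[
\inf_\pi\sup_{\mu:|\Delta|=d}\PP_\mu\bigl(\mu_{\widehat a_T}<\max(\mu_1,\mu_2)\bigr)=\frac23(1-d)_+^T-\frac16(1-2d)_+^T .
\]
The algorithm $\pi^{\mathrm{SR}}$, whose sampling rule uses neither $d$ nor $T$, has exactly this error probability at every $\mu$ with $|\Delta|=d$. In particular, $R(\pi^{\mathrm{SR}})=R_T^*$.
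\end{theorem}

\begin{proof}
The values of $\mu_a$ compatible with the data form the interval
\[
I_a=[l_a,u_a]=[\max Y(a)-\tfrac12,\ \min Y(a)+\tfrac12].
\]
Its midpoint is the midrange, and its width $W_a$ is one minus the range. For an unobserved arm, set $I_a=\R$ and $W_a=\infty$. Thus $\pi^{\mathrm{SR}}$ always samples the arm with the wider interval.

\emph{Step 1: the error probability.} Let $W^{(n)}$ be the width for one arm after $n$ observations. Given the residuals, the error of the midrange is uniform on $[-W^{(n)}/2,W^{(n)}/2]$. It follows that the widths form a Markov chain with $W^{(1)}=1$. From $w$, the chain stays put with probability $1-w$, and otherwise jumps according to the density $2v/w^2$ on $(0,w)$.

For $n\ge2$, the law of the uniform range shows that $W^{(n)}$ has density $n(n-1)w(1-w)^{n-2}$. Equivalently, $\PP(W^{(n)}\le w)=\PP(\mathrm{Bin}(n,w)\ge2)$. The chain therefore first falls below $w$ at time $n$ with probability $(n-1)w^2(1-w)^{n-2}$. Given this time, its position has density $2v/w^2$ on $(0,w)$.

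The algorithm merges two independent nonincreasing sequences of widths, and after four rounds each arm has two observations. Almost surely, it ends with counts $n_1,n_2\ge2$, where $n_1+n_2=T$, exactly when
\[
W_1^{(n_1-1)}>W_2^{(n_2)}\qquad\text{and}\qquad W_2^{(n_2-1)}>W_1^{(n_1)}.
\]
In other words, the narrower interval fell below the final width of the wider one at its own last observation. The joint density of the final widths $w>v$ is thus
\begin{multline*}
2\sum_{n=2}^{T-2}(T-n)(T-n-1)w(1-w)^{T-n-2}\cdot(n-1)w^2(1-w)^{n-2}\cdot\frac{2v}{w^2}\\
=8\binom T4wv(1-w)^{T-4}.
\end{multline*}
So the larger width $W$ has density $4\binom T4w^3(1-w)^{T-4}$. The ratio $S$ of the smaller width to $W$ is independent of $W$ and has density $2s$ on $(0,1)$.

The event that the final counts equal $(n_1,n_2)$ depends only on the residuals of those two samples. Hence the difference of the midranges is distributed as $\Delta+W(U_1+SU_2)$, where $U_1,U_2$ are uniform on $[-\frac12,\frac12]$ and $W,S,U_1,U_2$ are independent. The variable $SU_2$ has density $2(1-2|x|)_+$. Convolution gives, for $x\ge0$,
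\[
\PP(U_1+SU_2>x)=\tfrac23(1-x)_+^3-\tfrac16(1-2x)_+^3 .
\]
For $0<y<1$ we have $\E(1-y/W)_+^3=4\binom T4\int_y^1(w-y)^3(1-w)^{T-4}dw=(1-y)^T$, and the expectation is zero for $y\ge1$. Taking $y=d$ and $y=2d$ gives the stated error probability, whichever arm is sampled first.

\emph{Step 2: a Bayesian problem.} Let $\mu=(c+\Delta/2,c-\Delta/2)$, where $c$ is uniform on $[-M,M]$ and $\Delta=\pm d$ with equal probabilities, independently of $c$. With probability $1-O(1/M)$, the first observation has absolute value at most $M-d-1$. On this event, every later posterior is uniform on the two segments
\[
\{(x,y)\in I_1\times I_2:x-y=\pm d\}.
\]
We show that $\pi^{\mathrm{SR}}$ is a Bayes continuation from such states. Its error probability is constant over the prior, so letting $M\to\infty$ then proves the lower bound.

The projections of the segments on the first axis are $X_\pm=I_1\cap(I_2\pm d)$. The posterior probabilities of $\Delta=\pm d$ are proportional to the lengths $|X_\pm|$. Once both arms have been observed, $s\mapsto|I_1\cap(I_2+s)|$ is symmetric and unimodal about the difference of the midranges. Recommending the larger midrange is therefore Bayes.

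\emph{Step 3: one observation left.} Suppose that $W_1\ge W_2$. We show that arm 1 is an optimal choice. If $W_1=\infty$, observing arm 2 leaves the Bayes risk at $1/2$. If one segment has length zero, the risk is already zero. In all other cases, let $c_\pm$ be the midpoints of $X_\pm$, and put
\[
g_\pm=\mathbf 1_{[-|X_\pm|/2,\,|X_\pm|/2]}*\mathbf 1_{[-1/2,\,1/2]},\qquad F(x)=\int\min\{g_+(z-x),g_-(z)\}\,dz .
\]
The level sets of $g_\pm$ are centered intervals. Integrating their overlaps over the levels shows that $F$ is even and nonincreasing in $|x|$.

The expected Bayes risk after observing arm 1 is $F(c_+-c_-)/(|X_+|+|X_-|)$. The projections on the second axis are $X_\pm\mp d$, so for arm 2 it is $F(c_+-c_--2d)/(|X_+|+|X_-|)$. Now $c_\pm=c(\pm d)$, where
\[
c(s)=\tfrac12\{\max(l_1,l_2+s)+\min(u_1,u_2+s)\}.
\]
Since $I_2+s$ cannot strictly contain $I_1$, we have $c'(s)\ge1/2$ almost everywhere. Thus $c_+-c_-\ge d$, which gives $|c_+-c_--2d|\le c_+-c_-$. So arm 1 is optimal.

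\emph{Step 4: any number of observations left.} We use an interchange argument. Let $B_k$ be the optimal Bayes risk with $k$ observations left, as a function of $(I_1,I_2)$. Let $P_a$ be the operator that averages over one more observation of arm $a$. Then $B_k=\min(P_1B_{k-1},P_2B_{k-1})$ and $P_1P_2=P_2P_1$.

Suppose that the wider interval is an optimal choice with $k-1\ge1$ observations left, and let $W_1\ge W_2$. Observing arm 2 preserves this inequality. Therefore
\[
P_2B_{k-1}=P_2P_1B_{k-2}=P_1P_2B_{k-2}\ge P_1B_{k-1}.
\]
By induction, sampling the wider interval is optimal at every horizon.
\end{proof}

\begin{corollary}[The cost of a static allocation]\label{cor:unif}
In this model,
\[
\lim_{T\to\infty}TR_T^*=\max_{x>0}x\Bigl(\frac23e^{-x}-\frac16e^{-2x}\Bigr)\approx0.2238 ,
\]
whereas every asymptotically static sequence satisfies
\[
\liminf_{T\to\infty}TR(\pi_T)\ge\lim_{T\to\infty}TR(\pi_T^{\mathrm{NA}})=\frac{1+\sqrt2}2\,e^{-\sqrt2}\approx0.2935 .
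\]
\end{corollary}
\begin{proof}
The first limit follows from Theorem~\ref{thm:unif} with $x=Td$. For the second, note that $r_T\asymp1/T$. By Lemma~\ref{lem:static}, it suffices to consider fixed allocations with proportions $w_1,w_2=(1\pm s)/2$, where $|s|<1$. By Step 2 above, comparing midranges is minimax for each of them. The midrange is also the Pitman estimator.

The error of the midrange of $n$ observations is symmetric and exceeds $y\ge0$ with probability $\frac12(1-2y)_+^n$. After multiplication by $T$, the two errors have uniformly exponential tails and converge to independent Laplace variables with rates $1\pm s$. The difference of these variables exceeds $x\ge0$ with probability
\[
\frac{e^{-x}}4\Bigl\{(1+s^2)\frac{\sinh(sx)}s+2\cosh(sx)\Bigr\}\ge\frac{(x+2)e^{-x}}4 .
\]
Equality holds at $s=0$, where $\sinh(sx)/s$ is read as $x$. Finally, $x(x+2)e^{-x}/4$ is largest at $x=\sqrt2$.
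\end{proof}

The ratio of the two constants is about $1.31$. Since the regret is of order $1/T$, this is also the ratio of the budgets needed to reach a given small regret.

\section{Conclusion}
In two-armed location-shift models with known log-concave noise, the Neyman allocation is asymptotically minimax exactly when the model is LAN. In all other such models, adaptive sampling improves the leading term of the regret along a sequence of budgets, although there are no variances to learn. For uniform noise with equal scales, a simple adaptive rule is exactly optimal at every gap and every budget $T\ge4$.

Our general argument does not determine the size of the improvement. The sharp constants for other nonregular densities remain open, as does the characterization without log-concavity.

\begin{thebibliography}{99}
\bibitem[Adusumilli(2022)]{Adusumilli2022} K.~Adusumilli. Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527, 2022.
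\bibitem[Adusumilli(2025)]{Adusumilli2025} K.~Adusumilli. How to sample and when to stop sampling: The generalized Wald problem and minimax policies. \emph{Review of Economic Studies}, 2025.
\bibitem[Cowan and Katehakis(2015)]{Cowan2015} W.~Cowan and M.~N. Katehakis. An asymptotically optimal policy for uniform bandits of unknown support. arXiv:1505.01918, 2015.
\bibitem[Cule and Samworth(2010)]{CS2010} M.~Cule and R.~Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electronic Journal of Statistics}, 4, 2010.
\bibitem[Fisher(1934)]{Fisher1934} R.~A. Fisher. Two new properties of mathematical likelihood. \emph{Proceedings of the Royal Society A}, 144, 1934.
\bibitem[Hirano and Porter(2009)]{HP2009} K.~Hirano and J.~R. Porter. Asymptotics for statistical treatment rules. \emph{Econometrica}, 77, 2009.
\bibitem[Ibragimov and Has'minskii(1981)]{IH1981} I.~A. Ibragimov and R.~Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
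\bibitem[Imbens et~al.(2025)]{Imbens2025} G.~Imbens, C.~Qin, and S.~Wager. Admissibility of completely randomized trials: A large-deviation approach. arXiv:2506.05329, 2025.
\bibitem[Jacod and Shiryaev(2003)]{JS2003} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 2nd edition, 2003.
\bibitem[Kato(2024)]{Kato2024} M.~Kato. Minimax optimal simple regret in two-armed best-arm identification. arXiv:2412.17753, 2024.
\bibitem[Kaufmann et~al.(2016)]{Kaufmann2016} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem[Lane(2020)]{Lane2020} A.~Lane. Adaptive designs for optimal observed Fisher information. \emph{Journal of the Royal Statistical Society B}, 82, 2020.
\bibitem[Lane(2021)]{Lane2021} A.~Lane. Optimal relevant subset designs in nonlinear models. arXiv:2106.09633, 2021.
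\bibitem[Lehmann and Romano(2005)]{LR2005} E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}. Springer, 3rd edition, 2005.
\bibitem[Lin et~al.(2019)]{Lin2019} Y.~Lin, R.~Martin, and M.~Yang. On optimal designs for nonregular models. \emph{Annals of Statistics}, 47, 2019.
\bibitem[Pitman(1939)]{Pitman1939} E.~J.~G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika}, 30, 1939.
\bibitem[Pr\'ekopa(1973)]{Prekopa1973} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.
\bibitem[Sato(1999)]{Sato1999} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem[Wald(1950)]{Wald1950} A.~Wald. \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem[Wang et~al.(2024)]{Wang2024} P.-A. Wang, K.~Ariu, and A.~Proutiere. On universally optimal algorithms for A/B testing. In \emph{International Conference on Machine Learning}, 2024.
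\end{thebibliography}

\end{document}
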